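# An Elementary Convergence Proof for the Qi–Sun Smoothing Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Qi–Sun convergence theorem for monotone variational inequalities with twice continuously differentiable convex constraints. The hypotheses are the original ones: the Slater condition and a nonempty bounded solution set for global convergence, linear independence and nonsingularity for the superlinear rate, and Lipschitz derivatives for the quadratic rate. The proof uses no degree theory, semismooth calculus, or nonsmooth implicit function theorem. The convergence theorems for general nonsmooth equations are also proved, with one correction: the general superlinear statement needs a growth condition, as a counterexample shows.

**Key Words.** Variational inequality problems, logarithmic barriers, smoothing Newton methods, superlinear convergence.

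## 1. Introduction

Let $H:\Re^n\to\Re^n$ be locally Lipschitz continuous. We are concerned with solving
$$H(x)=0. \tag{1}$$
A smoothing Newton method applies Newton steps to differentiable approximations $G_\epsilon$ of $H$ while driving $\epsilon$ to zero; see Refs. 1–3. Qi and Sun (Ref. 1) proposed such a method and applied it to the variational inequality problem (VIP) of finding $x^*\in X$ with
$$F(x^*)^T(p-x^*)\ge 0,\qquad \text{for all } p\in X. \tag{2}$$
Here, $F:\Re^n\to\Re^n$ and
$$X:=\{x\in\Re^n \mid g_i(x)\le 0,\ i=1,\dots,m\}, \tag{3}$$
where the $g_i$ are convex and twice continuously differentiable. With $\Pi_X$ denoting the Euclidean projection, (2) is equation (1) for
$$H(x):=x-\Pi_X(x-F(x)). \tag{4}$$

The main result of Ref. 1 is the global and superlinear (quadratic) convergence of this method. It is stated for (1) in Theorems 6.1–6.2 and for monotone VIPs in Corollaries 6.1–6.2 there. Most of the work lies in the smoothing of $\Pi_X$. The local analysis uses the semismoothness of a smoothed plus function, Clarke's implicit function theorem (Ref. 4), and a structure theorem for projections (Ref. 5). The global analysis uses weakly univalent functions (Refs. 6 and 7), and hence degree theory.

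We work instead with the polynomial relation $\lambda_is_i=\epsilon^2$ between multipliers and slacks. One convexity inequality gives the Lipschitz estimates and the bounded level sets. Differentiating the relation gives the Newton remainder, and Cramer's rule identifies the limits of the Jacobians. This proves both corollaries under their original hypotheses (see Remark 5.1), without strict complementarity.

Theorem 6.1 and the quadratic part of Theorem 6.2 of Ref. 1 are also obtained as stated. The superlinear part of that theorem is false as stated, because the line search may reject every unit step. We prove it under a growth condition, which always holds for the VIP smoothing.

The closest later work is on barrier-based smoothing, developed by Chua and Li (Ref. 8) and by Chua and Hien (Ref. 9). Ref. 9 proves Lipschitz continuity in the smoothing parameter for $\vartheta$-barriers, so estimate (11) below is essentially known. The superlinear rates in Ref. 9 assume a definable barrier gradient, and those in Ref. 10 assume convergence of the smoothed Jacobians. Neither is assumed here.

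Several other ingredients are classical. Inequality (9) is the duality gap estimate for the logarithmic barrier (Ref. 11), and Lemma 3.1 is a standard argument (cf. Ref. 12). Our use of Cramer's rule adapts a device from weighted least squares (Ref. 13). The recession argument in Theorem 3.2 is of the kind used in Refs. 14 and 15. Section 5 keeps the outline of Ref. 1 and supplies the line search analysis (cf. Ref. 16).

Section 2 fixes the terminology. Section 3 treats the smoothing of the VIP. The algorithm is recalled in Section 4 and analyzed in Section 5, and Section 6 contains closing comments.

## 2. Preliminaries

**2.1. Smoothing Functions.** The following notions are from Ref. 1. A family of continuously differentiable maps $G_\epsilon:\Re^n\to\Re^n$, $\epsilon>0$, is a *smoothing function* of $H$ if
$$G_\epsilon(x')\to H(x),\qquad \text{as } \epsilon\downarrow0,\ x'\to x, \tag{5}$$
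for every $x$. By compactness, $G_\epsilon\to H$ uniformly on bounded sets.

**Definition 2.1.** A smoothing function is *regular* if $G_\epsilon-H=O(\epsilon)$ uniformly on bounded sets. It *approximates $H$ at $\bar x$ superlinearly* if, as $x\to\bar x$ and $\epsilon\downarrow0$,
$$G_\epsilon(x)-H(\bar x)-G_\epsilon'(x)(x-\bar x)=o(\|x-\bar x\|)+O(\epsilon), \tag{6}$$
and *quadratically* if (6) holds with $O(\|x-\bar x\|^2)$ in place of $o(\|x-\bar x\|)$.

**2.2. Generalized Jacobians.** The Clarke Jacobian $\partial H(x)$ is the convex hull of all limits of $H'(x^j)$, where $x^j\to x$ through points of differentiability. For the VIP, we need only this definition. For general equations, we use once the following fact (Ref. 4, Theorem 7.1.1): if every matrix in $\partial H(\bar x)$ is nonsingular, then $H$ has a Lipschitz local inverse at $\bar x$.

## 3. Smoothing of Variational Inequality Problems

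Throughout this section, the Slater condition is assumed; that is, $g<0$ at some point. Let $A(y)$ be the $n\times m$ matrix with columns $\nabla g_i(y)$. Given $(\epsilon,z)\in\Re\times\Re^n$, consider the system in $(y,\lambda)$
$$y-z+A(y)\lambda=0,\qquad \lambda_is_i=\epsilon^2\ \ (i=1,\dots,m),\qquad \lambda\ge0,\quad s:=-g(y)\ge0. \tag{7}$$
For $\epsilon=0$, these are the Karush–Kuhn–Tucker conditions for $y=\Pi_X(z)$. For $\epsilon\ne0$, they are the optimality conditions for minimizing
$$(1/2)\|y-z\|^2-\epsilon^2\sum_i\log(-g_i(y))$$
over $\{g<0\}$. This function is strictly convex and blows up at the boundary. It also blows up at infinity, since each $-g_i$ has an affine majorant. Hence, (7) is always solvable and determines a unique $y=y(\epsilon,z)\in X$. For $\epsilon\neq0$, it also determines $\lambda=\lambda(\epsilon,z)$. This $y$ is the smoothing of $\Pi_X$ introduced in Ref. 1.

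For $\lambda\ge0$ and $w\in[0,1]^m$, put
$$K(y,\lambda,w):=\begin{bmatrix}M&A(y)\\-WA(y)^T&I-W\end{bmatrix},\qquad M:=I+\sum_i\lambda_i\nabla^2g_i(y),\quad W:=\operatorname{diag}(w). \tag{8}$$

**Lemma 3.1.**

(i) If the gradients $\nabla g_i(y)$ with $w_i=1$ are linearly independent, then $K(y,\lambda,w)$ is nonsingular.

(ii) Let $(y,\lambda)$ solve (7) with $\lambda+s>0$, and put $w_i:=\lambda_i/(\lambda_i+s_i)$. If $K=K(y,\lambda,w)$ is nonsingular, then $y(\cdot,\cdot)$ is continuously differentiable near $(\epsilon,z)$, and $y'_z$ is the leading $n\times n$ block of $K^{-1}$.

**Proof.** (i) Let $(u,v)$ lie in the kernel. The lower rows read $w_i\nabla g_i(y)^Tu=(1-w_i)v_i$, so $v_i\nabla g_i(y)^Tu\ge0$. The upper rows then give $u^TMu\le0$, whence $u=0$. Now $A(y)v=0$, and $v_i=0$ unless $w_i=1$. Thus, $v=0$.

(ii) $K$ is the Jacobian in $(y,\lambda)$ of the equations in (7), with row $n+i$ divided by $\lambda_i+s_i$. Apply the classical implicit function theorem. Along the local solution, $\lambda_i+s_i>0$ and $\lambda_is_i\ge0$, so the sign conditions in (7) persist. □

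If $\epsilon>0$, then all $w_i<1$. Therefore, $y$ and $\lambda$ are continuously differentiable for $\epsilon>0$.

**Proposition 3.1.** Let $y=y(\epsilon,z)$ and $\tilde y=y(\tilde\epsilon,\tilde z)$. Then,
$$(z-y)^T(p-y)\le m\epsilon^2+\lambda^Tg(p)\le m\epsilon^2,\qquad p\in X, \tag{9}$$
$$\|y-\tilde y\|^2\le(z-\tilde z)^T(y-\tilde y)+m(\epsilon-\tilde\epsilon)^2, \tag{10}$$
$$\|y-\tilde y\|\le\|z-\tilde z\|+\sqrt m\,|\epsilon-\tilde\epsilon|. \tag{11}$$
For $\epsilon>0$, the partial derivatives $y'_\epsilon$ and $U:=y'_z$ satisfy
$$\|y'_\epsilon\|\le\sqrt m,\qquad \|U\|\le1,\qquad \|Uh\|^2\le h^TUh,\quad h\in\Re^n. \tag{12}$$

**Proof.** By (7) and convexity,
$$(z-y)^T(p-y)=\sum_i\lambda_i\nabla g_i(y)^T(p-y)\le\lambda^T(g(p)-g(y)),$$
which is (9). Take $p=\tilde y$ in the first inequality of (9), exchange the roles of the two points, and add:
$$\|y-\tilde y\|^2-(z-\tilde z)^T(y-\tilde y)\le m\epsilon^2+m\tilde\epsilon^2-\sum_i(\lambda_i\tilde s_i+\tilde\lambda_is_i).$$
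The arithmetic–geometric mean inequality gives $\lambda_i\tilde s_i+\tilde\lambda_is_i\ge2\epsilon\tilde\epsilon$. This proves (10), and (11) follows. Difference quotients in (10) and (11) yield (12). □

**Theorem 3.1.** Let $\bar y:=\Pi_X(\bar z)$ and $J:=\{i\mid g_i(\bar y)=0\}$. Assume that the $\nabla g_i(\bar y)$, $i\in J$, are linearly independent, and let $\bar\lambda$ be the unique multiplier in (7) at $(0,\bar z)$. Let $\epsilon\downarrow0$, $z\to\bar z$, and put $t:=\|(\epsilon,z-\bar z)\|$.

(i) We have
$$\begin{bmatrix}y(\epsilon,z)-\bar y\\ \lambda(\epsilon,z)-\bar\lambda\end{bmatrix}-\begin{bmatrix}y'(\epsilon,z)\\ \lambda'(\epsilon,z)\end{bmatrix}\begin{bmatrix}\epsilon\\ z-\bar z\end{bmatrix}=o(t). \tag{13}$$
The remainder is $O(t^2)$ if the $\nabla^2g_i$ are Lipschitz continuous near $\bar y$.

(ii) Every limit point of $y'_z(\epsilon,z)$ belongs to $\partial\Pi_X(\bar z)$.

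**Proof.** Write $y,\lambda,s,w,K$ for the quantities of Lemma 3.1 at $(\epsilon,z)$, and let $\bar s:=-g(\bar y)$. By (11), $y-\bar y=O(t)$. For $i\notin J$, we have $\lambda_i-\bar\lambda_i=\epsilon^2/s_i=O(t^2)$. Also,
$$A(y)(\lambda-\bar\lambda)=(z-\bar z)-(y-\bar y)-(A(y)-A(\bar y))\bar\lambda=O(t).$$
Linear independence therefore gives $\lambda-\bar\lambda=O(t)$.

Since $w_i\le\epsilon^2/s_i^2$ and $1-w_i\le\epsilon^2/\lambda_i^2$, we obtain the key estimate
$$w_i\bar s_i=O(\epsilon^2),\qquad(1-w_i)\bar\lambda_i=O(\epsilon^2). \tag{14}$$
Each half is trivial when its barred factor vanishes. By (14), all limit points of $w$ lie in the box
$$\Omega:=\{\omega\in[0,1]^m\mid\omega_i\bar s_i=(1-\omega_i)\bar\lambda_i=0\ \text{for all } i\}.$$
On $\Omega$, $\omega_i=1$ forces $i\in J$. Hence, $\bar K(\omega):=K(\bar y,\bar\lambda,\omega)$ is nonsingular there, by Lemma 3.1(i). Consequently, $K^{-1}$ stays bounded, and its limit points have the form $\bar K(\omega)^{-1}$ with $\omega\in\Omega$.

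(i) Let a dot denote the derivative at $(\epsilon,z)$ in the direction $(\epsilon,z-\bar z)$. The left side of (13) is then
$$(u,v):=(y-\bar y-\dot y,\ \lambda-\bar\lambda-\dot\lambda).$$
Differentiation of (7) gives
$$M\dot y+A(y)\dot\lambda=z-\bar z,\qquad s_i\dot\lambda_i-\lambda_i\nabla g_i(y)^T\dot y=2\epsilon^2=2\lambda_is_i.$$
The continuously differentiable expression $y-z+A(y)\lambda$ vanishes at both the current point and the barred point. Its Taylor expansion about the current point therefore gives
$$Mu+A(y)v=o(t), \tag{15}$$
with $O(t^2)$ if the Hessians are Lipschitz continuous. Next, since $-\nabla g_i(y)^T(y-\bar y)=s_i-\bar s_i+O(t^2)$,
$$\begin{aligned}s_iv_i-\lambda_i\nabla g_i(y)^Tu&=s_i(\lambda_i-\bar\lambda_i)+\lambda_i(s_i-\bar s_i)-2\lambda_is_i+\lambda_iO(t^2)\\&=-s_i\bar\lambda_i-\lambda_i\bar s_i+\lambda_iO(t^2).\end{aligned}$$
Divide by $\lambda_i+s_i$ and use (14) to get
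$$(1-w_i)v_i-w_i\nabla g_i(y)^Tu=O(t^2). \tag{16}$$
The left sides of (15) and (16) are the rows of $K$ applied to $(u,v)$. As $K^{-1}$ is bounded, (i) follows.

(ii) We must show that the leading block of $\bar K(\omega)^{-1}$ lies in $\partial\Pi_X(\bar z)$ for each $\omega\in\Omega$. Each $\omega_i$ enters a single row of $\bar K$, and does so affinely. Thus, the determinant and the adjugate of $\bar K(\omega)$ are affine in each $\omega_i$ separately. Interpolating both from the vertices $e$ of $\Omega$, with weights $\pi_e\ge0$, we get
$$\bar K(\omega)^{-1}=\frac{\sum_e\pi_e\det\bar K(e)\;\bar K(e)^{-1}}{\sum_e\pi_e\det\bar K(e)}.$$
The determinant has constant sign on $\Omega$, so this is a convex combination. It suffices, then, to treat a vertex $e\in\Omega\cap\{0,1\}^m$.

By linear independence, there are points $y^\tau\to\bar y$, as $\tau\downarrow0$, with $g_i(y^\tau)=-\tau(1-e_i)$ for $i\in J$. Set
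$$\lambda^\tau:=\bar\lambda+\tau e,\qquad z^\tau:=y^\tau+A(y^\tau)\lambda^\tau.$$
Then, $z^\tau\to\bar z$. For small $\tau$, the pair $(y^\tau,\lambda^\tau)$ solves (7) at $(0,z^\tau)$, with $\lambda^\tau+s^\tau>0$ and $w=e$. By Lemma 3.1, $\Pi_X$ is differentiable at $z^\tau$, and $\Pi_X'(z^\tau)$ tends to the leading block of $\bar K(e)^{-1}$. □

Now fix $\alpha>0$. As in Ref. 1, define
$$G_\epsilon(x):=x-y(\epsilon,x-F_\epsilon(x)),\qquad F_\epsilon(x):=F(x)+\alpha\epsilon x,\qquad\epsilon\ge0. \tag{17}$$
Thus, $G_0$ is the map $H$ in (4).

**Theorem 3.2.** Let $F$ be continuous and monotone on $\Re^n$.

(i) For $\epsilon>0$, every set $\{x\mid\|G_\epsilon(x)\|\le c\}$ is bounded.

(ii) If the solution set of (2) is nonempty and bounded, then $\{(\epsilon,x)\mid\epsilon\ge0,\ \epsilon+\|G_\epsilon(x)\|\le c\}$ is bounded for some $c>0$.

**Proof.** Put $r:=G_\epsilon(x)$ and $y:=x-r\in X$. For $p\in X$, (9) reads $(F_\epsilon(x)-r)^T(y-p)\le m\epsilon^2$. Since $x-(p+r)=y-p$, monotonicity gives
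$$\alpha\epsilon\|y-p\|^2+(F_\epsilon(p+r)-r)^T(y-p)\le m\epsilon^2. \tag{18}$$
With $p$ and $\epsilon>0$ fixed, (18) bounds $y$ whenever $r$ is bounded. This proves (i).

If (ii) fails, then (18) holds along a sequence with $\epsilon\to0$, $r\to0$, $\|y\|\to\infty$, and $y/\|y\|\to d$. Drop the first term and divide by $\|y\|$. In the limit, $F(p)^Td\le0$ for all $p\in X$.

Let $x^*$ solve (2), and let $\tau\ge0$. As $X$ is closed and convex, $q:=x^*+\tau d\in X$. By monotonicity,
$$F(p)^T(p-q)\ge F(p)^T(p-x^*)\ge0,\qquad p\in X.$$
Replace $p$ by $q+\nu(p-q)$, divide by $\nu$, and let $\nu\downarrow0$. This shows that $q$ solves (2). The solution set therefore contains a ray, a contradiction. □

## 4. Smoothing Newton Method

Let $G_\epsilon$ be any smoothing function of a locally Lipschitz map $H$, and write
$$\theta:=(1/2)\|H\|^2,\qquad\theta_\epsilon:=(1/2)\|G_\epsilon\|^2.$$
The following is Algorithm 5.1 of Ref. 1.

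**Algorithm 4.1.**

Step 0. Fix $\delta\in(0,1)$, $\sigma\in(0,1/2)$, $\beta>0$, $\rho_1>0$, $\rho_2>2$, $\epsilon_0>0$, and $x^0\in\Re^n$. Set $k:=0$ and $x:=x^0$.

Step 1. With $\epsilon:=\epsilon_k$, solve $G_\epsilon(x)+G_\epsilon'(x)d=0$. Use $d:=-\nabla\theta_\epsilon(x)$ instead if there is no solution or if the solution violates
$$-\nabla\theta_\epsilon(x)^Td\ge\rho_1\|d\|^{\rho_2}. \tag{19}$$

Step 2. Replace $x$ by $x+\tau d$, where $\tau$ is the largest of $1,\delta,\delta^2,\dots$ with
$$\theta_\epsilon(x+\tau d)\le\theta_\epsilon(x)+\sigma\tau\nabla\theta_\epsilon(x)^Td. \tag{20}$$

Step 3. If
$$\|G_\epsilon(x)\|\le\beta\epsilon\qquad\text{or}\qquad\|H(x)\|\le(1/2)\|H(x^k)\|, \tag{21}$$
then set $x^{k+1}:=x$, choose
$$0<\epsilon_{k+1}\le\min\{\epsilon_k/2,\ \theta(x^{k+1})\}, \tag{22}$$
and increase $k$ by one. In either case, return to Step 1.

**Remark 4.1.** Step 2 is well defined, since $d$ is zero or a descent direction. If $H(x^{k+1})=0$, then (1) is solved and (22) cannot be met. As is implicit in Ref. 1, we leave this finite termination aside.

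## 5. Convergence Analysis

The next assumption is Assumption 6.1 of Ref. 1.

**Assumption 5.1.**

(i) For some $\bar\epsilon>0$, the set $D:=\{x\mid\|G_\epsilon(x)\|\le\beta\epsilon\text{ for some }\epsilon\in(0,\bar\epsilon]\}$ is bounded.

(ii) For each $\epsilon>0$, the level sets of $\theta_\epsilon$ are bounded, and $\theta_\epsilon$ vanishes at its stationary points.

(iii) For some $c>0$, the set $\{x\mid\theta(x)\le c\}$ is bounded.

**Theorem 5.1.** Under Assumption 5.1, Algorithm 4.1 produces an infinite bounded sequence $\{x^k\}$, all of whose accumulation points solve (1).

**Proof.** Suppose that $k$ stops increasing. After one pass, $x$ remains in the compact set
$$\{x\mid(\beta\epsilon)^2/2\le\theta_\epsilon(x)\le\theta_\epsilon(x^k)\},$$
on which $\nabla\theta_\epsilon\neq0$. The directions $d$ are bounded, by (19) in the Newton case. The quantity $-\nabla\theta_\epsilon(x)^Td$ equals $\|G_\epsilon(x)\|^2$ or $\|\nabla\theta_\epsilon(x)\|^2$, so it is bounded away from zero. Since $\nabla\theta_\epsilon$ is uniformly continuous on bounded sets, (20) holds for all $\tau$ below a fixed positive threshold. Each pass thus lowers $\theta_\epsilon$ by a fixed amount, which is impossible.

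Hence, $k\to\infty$ and $\epsilon_k\to0$. Whichever test in (21) is met, for large $k$ we have
$$\|H(x^{k+1})\|\le(1/2)\|H(x^k)\|+\beta\epsilon_k+\sup_D\|G_{\epsilon_k}-H\|,$$
with the supremum read as zero if $D$ is empty. The last two terms tend to zero, so $H(x^k)\to0$. Assumption 5.1(iii) and the continuity of $H$ finish the proof. □

**Corollary 5.1.** Let $X$ in (3) satisfy the Slater condition, let $F$ be continuously differentiable and monotone, and let the solution set of (2) be nonempty and bounded. Then, Algorithm 4.1, applied to (4) and (17) with $\alpha>0$, produces an infinite bounded sequence whose accumulation points solve (2).

**Proof.** By (11),
$$\|G_\epsilon(x)-H(x)\|\le(\sqrt m+\alpha\|x\|)\epsilon,$$
so $G_\epsilon$ is a regular smoothing function. Theorem 3.2 gives all the boundedness requirements of Assumption 5.1. For the stationarity requirement, it is enough that
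$$G_\epsilon'(x)=I-U(I-F_\epsilon'(x)),\qquad U:=y'_z(\epsilon,x-F_\epsilon(x)), \tag{23}$$
be nonsingular. If $h=U(h-F_\epsilon'(x)h)$, then (12) gives $\|h\|^2\le\|h\|^2-h^TF_\epsilon'(x)h$. Since $h^TF_\epsilon'(x)h\ge\alpha\epsilon\|h\|^2$, we get $h=0$. Theorem 5.1 now applies. □

**Theorem 5.2.** Let Assumption 5.1 hold, and let $\bar x$ be an accumulation point of $\{x^k\}$. Assume that $G_{\epsilon_k}'(x^k)^{-1}$ exists and is uniformly bounded for all $k\ge1$ with $x^k$ near $\bar x$, and that $G_\epsilon$ approximates $H$ at $\bar x$ superlinearly [quadratically]. Assume also one of the following:

(a) $G_\epsilon$ is regular;

(b) every matrix in $\partial H(\bar x)$ is nonsingular and, as $x\to\bar x$ and $\epsilon\downarrow0$,
$$G_\epsilon(x)=O(\|x-\bar x\|+\epsilon). \tag{24}$$

Then, $x^k\to\bar x$ superlinearly [quadratically]. In the quadratic case, (24) holds automatically.

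**Proof.** We have $H(\bar x)=0$ by Theorem 5.1, so (24) holds under (a) as well. Consider $x=x^k$, $k\ge1$, with $r:=\|x-\bar x\|$ small. By (22), $\epsilon=\epsilon_k=O(r^2)$. By (6), the Newton direction satisfies
$$x+d-\bar x=-G_\epsilon'(x)^{-1}\big[G_\epsilon(x)-G_\epsilon'(x)(x-\bar x)\big]=o(r)\quad[\,O(r^2)\,]. \tag{25}$$
Thus, $\|d\|/r\to1$, and the bound on the inverse gives $\|G_\epsilon(x)\|\ge c_1r$ with $c_1>0$. Also, $\|H(x)\|\ge c_2r$ with $c_2>0$. This follows under (a) from $H(x)=G_\epsilon(x)+O(r^2)$, and under (b) from Section 2.2.

On the other hand, $G_\epsilon(x+d)$ and $H(x+d)$ are both $o(r)$, by (24), (25), and Lipschitz continuity. Since $-\nabla\theta_\epsilon(x)^Td=\|G_\epsilon(x)\|^2$, $\rho_2>2$, and $\sigma<1/2$, for small $r$ the test (19) holds, (20) holds with $\tau=1$, and the second test in (21) holds. Hence, $x^{k+1}=x+d$. By (25), the iterates never leave a small ball about $\bar x$ once they enter it, and they converge at the stated rate.

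For the last assertion, choose $R>0$ such that, for $\|x-\bar x\|\le R$ and $0<\epsilon\le R$, the quadratic form of (6) holds and $G_\epsilon(x)$ is uniformly bounded. For a unit vector $h$, the function $\varphi(t):=G_\epsilon(\bar x+th)/t$ then satisfies $\varphi'(t)=O(1+\epsilon/t^2)$. Integration from $t$ to $R$ gives $\varphi(t)=O(1+\epsilon/t)$, which is (24). □

**Corollary 5.2.** In the setting of Corollary 5.1, let $\bar x$ be an accumulation point of $\{x^k\}$, and put $\bar z:=\bar x-F(\bar x)$. Assume that the active gradients $\nabla g_i(\bar x)$ are linearly independent and that
$$I-V(I-F'(\bar x))$$
is nonsingular for each $V\in\partial\Pi_X(\bar z)$. Then, $x^k\to\bar x$ superlinearly. The convergence is quadratic if, in addition, $F'$ and the $\nabla^2g_i$ are Lipschitz continuous near $\bar x$.

**Proof.** Note that $\Pi_X(\bar z)=\bar x$. Let $\epsilon\downarrow0$, $h:=x-\bar x\to0$, and $z:=x-F_\epsilon(x)$, so that $z-\bar z=O(\|h\|+\epsilon)$. By (12), (23), and Theorem 3.1(ii), $G_\epsilon'(x)$ is bounded and all its limit points are nonsingular. Its inverse is therefore bounded. This covers the iterates near $\bar x$, because $\epsilon_k\le\theta(x^k)$. Moreover,
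$$G_\epsilon(x)-G_\epsilon'(x)h=-\big[y(\epsilon,z)-\bar x-U(z-\bar z)\big]+U\big[F(x)-F(\bar x)-F'(x)h+\alpha\epsilon\bar x\big].$$
By (12), (13), and Taylor's formula, both terms are $o(\|h\|)+O(\epsilon)$. Under the Lipschitz hypotheses, they are $O(\|h\|^2)+O(\epsilon)$. Apply Theorem 5.2(a). □

**Remark 5.1.** In Corollary 6.2 of Ref. 1, the Lipschitz hypothesis on the constraints is to be read as one on second derivatives. This is the hypothesis of Theorem 4.1(iii) there, from which the corollary is deduced. The first derivatives of the $g_i$ are always locally Lipschitz.

Theorem 6.2 of Ref. 1 is case (b) of Theorem 5.2 without (24). The next example, which is not used in any proof above, shows that (24) cannot be omitted.

**Example 5.1.** Let $n=1$, $H(x)=x$, and $c=c(\epsilon):=(64+|\log\epsilon|)^{-1/3}\le1/4$. Define
$$G_\epsilon(x):=x\,[1+c\log(1+q(x))],\qquad q(x):=\frac{2\epsilon}{x^2+2\epsilon}+\frac{\min\{x,0\}^2}{x^4+\epsilon^4}.$$
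From $|xq'|\le2q$, $x^2q\le1+2\epsilon$, and $\log(1+q)\le\sqrt q$, we get
$$|G_\epsilon(x)-x|\le c\sqrt{1+2\epsilon},\qquad|G_\epsilon(x)|\ge|x|,\qquad G_\epsilon'(x)\ge1/2,$$
and, for $0<|x|,\epsilon<1$,
$$|G_\epsilon(x)-xG_\epsilon'(x)|\le2c(\epsilon)|x|\le2c(|x|)|x|+\epsilon.$$
So, all the hypotheses of the superlinear case (b) hold at $\bar x=0$, apart from (24).

Take $\delta=3/4$, $\sigma=1/4$, and $\epsilon_k=\theta(x^k)$, and let $x=x^k>0$ be small. Then, $q(x)=1/2$ and $xq'(x)=-1/2$. Hence, $G_\epsilon(x)\sim x$, and the Newton direction is $d=-(1+\eta)x$ with $\eta\sim c/3$. It passes (19). Since $\epsilon\le\eta x$, we have $q(-\eta x)\ge1/(2\eta^2x^2)\ge1/\epsilon$. Therefore,
$$|G_\epsilon(x+d)|/x\ge\eta c\,|\log\epsilon|\sim1/(3c)\to\infty,$$
and the unit step is rejected.

The step $\tau=3/4$ leads to a positive point asymptotic to $x/4$, where $G_\epsilon$ is also asymptotic to $x/4$. This point passes (20) and (21), and the choice of $\epsilon_{k+1}$ satisfies (22). Thus, for small $x^0>0$, we have $x^{k+1}/x^k\to1/4$, and the convergence is only linear.

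## 6. Final Remarks

For the VIP, the analysis of the smoothing reduces to inequality (9), estimate (14), and the fact that each weight $w_i$ occurs in only one row of $K$. The convolution smoothing functions of Ref. 1 play no role, nor does the solvability of $G_\epsilon(x)=0$ have to be established beforehand. Theorem 5.2(a) also shows that, for regular smoothing functions, the nonsingularity assumption on $\partial H(\bar x)$ in the general theorem can be dropped.
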